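# Last-Iterate Convergence without Bad Actions: Statistical and Computational Limits in Zero-Sum Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-player zero-sum games with bandit feedback and observed actions, Hait et al. (2026) and Zhang (2026) show that the duality gap of the current strategies can decay as $t^{-1/2}$. The duality gap averages over the players' randomization, however, and their algorithms never stop playing strictly dominated actions. In multi-armed bandits, elimination removes this defect at no cost in rate. What does it cost in games?

We answer this question for the *well-supported gap*, the largest regret of any action played with positive probability. First, a duality gap of $\tilde O(t^{-\alpha})$ and a well-supported gap of $\tilde O(t^{-\beta})$, with $0<\beta\le\alpha$, can be guaranteed together if and only if $2\alpha+\beta\le1$. Second, the minimax well-supported rate in $d\times d$ games is $\tilde\Theta((d^2/t)^{1/3})$. Third, a polynomial-time algorithm achieves $\tilde O(\mathrm{poly}(d)\,t^{-1/4})$, and no polynomial-time algorithm improves the exponent $1/4$ unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. Learning in zero-sum matrix games therefore has a computational–statistical gap, and we determine both of its exponents.

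## 1 Introduction

Last-iterate convergence is sought because it says something about every round of play. This matters when learning takes place during deployment, as in security games or learning from human preferences. In such applications the players typically see one noisy payoff per round, together with the actions that produced it.

For two-player zero-sum games, the optimal rate in duality gap under this feedback is now known. Hait et al. (2026) obtain $\tilde O(d^2/\sqrt t)$ by periodically solving a log-barrier-regularized empirical game. Zhang (2026) improves this to the minimax rate $\tilde O(\sqrt{d/t})$.

The duality gap, however, is only the expected regret of the sampled actions. Both algorithms keep every action in the support forever, and the first plays each strictly dominated action $\Omega(\sqrt T)$ times in expectation over $T$ rounds. A single player can do better. Elimination algorithms for bandits ensure that *every* action played in round $t$ has regret $\tilde O(\sqrt{d/t})$ (Liu et al., 2024).

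The corresponding requirement in games is that each played profile be an approximate *well-supported* Nash equilibrium. Hait et al. (2026, Section 3) explain why eliminating pairs of actions fails, and turn to regularization for that reason. Their discussion leaves open whether the obstacle belongs to that method or to the problem: *how fast can players learn an equilibrium if they may only play near-best responses along the way?*

**Contribution.** We give matching upper and lower bounds for three versions of this question. Logarithmic factors are omitted in the table.

| Requirement in every round | Optimal guarantee | Upper bound | Lower bound |
|---|---|---|---|
| Duality gap only | $\sqrt{d/t}$ | Zhang (2026) | bandits |
| Duality gap $t^{-\alpha}$ and well-supported gap $t^{-\beta}$, $0<\beta\le\alpha$ | $2\alpha+\beta=1$ | Theorem 4.3 | Theorem 3.3 |
| Well-supported gap | $(d^2/t)^{1/3}$ | Theorem 4.2 | Theorem 3.2 |
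| Well-supported gap, in polynomial time | $\mathrm{poly}(d)\,t^{-1/4}$ | Theorem 4.1 | Theorem 3.4 (if $\mathsf{NP}\not\subseteq\mathsf{P/poly}$) |

The second row shows that the obstacle is inherent. A method with the optimal $t^{-1/2}$ duality gap in games of all sizes cannot have any positive well-supported exponent. The third row shows that elimination nevertheless works in games, at a slower rate.

The last row is perhaps the most unexpected, since zero-sum games are linear programs. If only the final recommendation is judged, uniform sampling followed by one linear program gives a well-supported gap of $\tilde O(d/\sqrt t)$. The hardness comes entirely from having to explore with near-best responses.

**Related work.** We discuss the lines of work closest to ours.

**Last-iterate convergence.** For uncoupled learners who do not see the opponent's actions, see Cai et al. (2023) and Fiegel et al. (2025, 2026). The $t^{-1/3}$ lower bound of Fiegel et al. (2025) also uses the fact that near-equilibrium play is uninformative, but it relies on hidden actions. Our lower bounds hold even for a central controller that sees everything. We know of no earlier last-iterate rate for the well-supported gap under bandit feedback.

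**Well-supported equilibria.** The notion comes from the complexity of Nash equilibria (Daskalakis et al., 2009; Chen et al., 2009), as does the idea of rounding an $\varepsilon^2$-equilibrium to an $O(\varepsilon)$-well-supported one. Goldberg and Roth (2014) study its query complexity with unrestricted queries. In *general-sum* games, finding an equilibrium that uses a prescribed action is NP-hard (Gilboa and Zemel, 1989; Conitzer and Sandholm, 2008). Our reduction finds similar structure among the approximate equilibria of zero-sum games. Computational–statistical gaps have been derived from NP-hardness in other settings, such as reinforcement learning with linear value functions (Kane et al., 2022).

**Connection to bandits.** Our algorithms descend from action elimination (Even-Dar et al., 2006) and policy elimination with a coverage design (Dudík et al., 2011). Qiao and Wang (2024) eliminate mixed policies in zero-sum games to obtain low regret with few batches, without controlling the individual actions played.

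## 2 Preliminaries

**General notation.** Let $[d]=\{1,\dots,d\}$, and let $\Delta_d$ be the probability simplex. A *profile* is a pair $z=(x,y)\in\Delta_d\times\Delta_d$. We view it as a vector indexed by all $2d$ actions. The letter $i$ denotes a row, $j$ a column, and $a$ an action of either player.

**Two-player zero-sum games.** A game is a matrix $A\in[-1,1]^{d\times d}$ of losses for the row player, with value $\mathrm{val}(A)$. Put $\ell_i(z)=(Ay)_i$ and $\ell_j(z)=-(A^\top x)_j$. The regret $\mathrm{Reg}_a(z)$ is $\ell_a(z)$ minus the smallest loss of an action of the same player. Define

$$\mathrm{DGap}(z)=\sum_a z_a\mathrm{Reg}_a(z)=-\min_{i,j}\{\ell_i(z)+\ell_j(z)\},\qquad \mathrm{WGap}(z)=\max_{a:\,z_a>0}\mathrm{Reg}_a(z).$$

Thus $\mathrm{DGap}\le2\,\mathrm{WGap}$. We will often use

$$|\mathrm{Reg}_a(z)-\mathrm{Reg}_a(z')|\le2\max\{\|x-x'\|_1,\|y-y'\|_1\}.\tag{1}$$

In particular, mixing any profile into $z$ with weight $w$ changes each regret by at most $4w$.

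**Learning with bandit feedback and opponent actions.** In round $t$, the learner chooses $z_t=(x_t,y_t)$. Actions $i_t\sim x_t$ and $j_t\sim y_t$ are drawn independently. The learner observes them and a payoff $r_t\in[-1,1]$ with conditional mean $A_{i_tj_t}$. A learner is *polynomial-time* if it outputs $z_t$ as a rational vector in time $\mathrm{poly}(d,t)$.

A pair $(\alpha,\beta)$ is *achievable* if, for every $d$ and $\delta$, some learner guarantees the following in every $d\times d$ game. With probability at least $1-\delta$, for all $t$,

$$\mathrm{DGap}(z_t)\le C\log^C(3t)\,t^{-\alpha},\qquad \mathrm{WGap}(z_t)\le C\log^C(3t)\,t^{-\beta}.$$

Here $C$ depends only on $d,\delta,\alpha,\beta$. It suffices to consider $\beta\le\alpha$.

**Estimation.** Our algorithms play in *blocks*, whose profiles are fixed at the start of the block. Let $n_{ij}=\sum_t x_{t,i}y_{t,j}$, summed over a block. Its estimate $\hat A_{ij}$ is $n_{ij}^{-1}\sum_t r_t\mathbf 1\{(i_t,j_t)=(i,j)\}$ clipped to $[-1,1]$, or zero if $n_{ij}=0$. A hat on any other quantity means that it is computed from $\hat A$. In the $k$-th block we write $L=9\log(4d^2k^2/\delta)$. Numbers of rounds are always rounded up.

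**Lemma 2.1.** *With probability at least $1-\delta$, every block satisfies $|\hat A_{ij}-A_{ij}|\le\sqrt{L/n_{ij}}$ for all $i,j$.*

## 3 The Challenges: Why Elimination Is Costly in Games

Hait et al. (2026), using an example of Saha and Krishnamurthy (2022), observe that evaluating a good profile can require samples from bad ones. Well-supported play adds a second difficulty: *exploration has a deadline*. Once the permitted regret falls below the uncertainty about an action, trying that action risks a violation. The uncertainty can then never be reduced.

Let $\mathrm{TV}_T(A,A')$ be the total variation distance between the laws, in two games, of the learner's random seed and first $T$ observations.

**Lemma 3.1 (Deadline).** *Let $A^+$ and $A^-$ differ only in a row $\star$, with $\mathrm{val}(A^-)<\mathrm{val}(A^+)$. Suppose that in $A^+$ this row equals a mixture of other rows plus a constant $\vartheta>0$. Let $\varepsilon_t\to0$, with $\varepsilon_t<\vartheta$ for $t>T$. If a learner ensures $\mathrm{WGap}(z_t)\le\varepsilon_t$ for all $t$ with probability at least $0.9$ in both games, then $\mathrm{TV}_T(A^+,A^-)\ge0.8$.*

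We call $\star$ the *test row*. Each of our lower bounds prevents the learner from sampling it enough before the deadline. The proofs are in Appendix A.

**Few samples before the deadline.** Consider, for a tiny $\lambda>0$,

$$A^\pm=\begin{bmatrix}0&\lambda\\ \frac12&\lambda-\frac12\\ \frac12\pm\vartheta&\lambda-\frac12\pm\vartheta\end{bmatrix}.$$

The equilibrium uses the better of the last two rows, but an $\varepsilon$-equilibrium gives them probability only $O(\varepsilon+\lambda)$. The learner must collect about $\vartheta^{-2}$ samples at this rate before $\varepsilon_t$ reaches $\vartheta$. Hiding the relevant entry among about $d^2$ candidates gives the following.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge3$, and let $\varepsilon_t>0$ decrease to zero. Suppose a learner ensures $\mathrm{WGap}(z_t)\le\varepsilon_t$ for all $t$ with probability at least $0.9$ in every $d\times d$ game. Then*

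$$\varepsilon_T^2\sum_{t\le T}\varepsilon_t\ge c_0d^2\qquad\text{whenever }\varepsilon_T\le c_0.$$

*In particular, $\varepsilon_t=(\Gamma/t)^{1/3}$ requires $\Gamma=\Omega(d^2)$.*

**Statistical gates.** The test row is a near-best response only when the column player is close to the boundary of its set of optimal strategies. We can add a row that *might* cut off this part of the set. A learner that must keep its duality gap small has to stay away until it has ruled this out. One such gate blocks the test row for a window of time, and several gates at different scales block it until the deadline.

**Theorem 3.3.** *If $0<\beta\le\alpha$ and $2\alpha+\beta>1$, then $(\alpha,\beta)$ is not achievable.*

The proof uses fixed values of $d$ and $\delta$, which depend on $(\alpha,\beta)$.

**Computational gates.** Let the row strategy encode a fractional truth assignment. Give each literal a column whose regret is $S$ times the weight on its negation, and limit the probability of that column to $S$. Using two contradictory literals then costs about $S^2$ in duality gap, but about $S$ in well-supported gap. We arrange that the test row is playable only if each clause has a literal in the support.

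Once $\varepsilon_t\ll S$, playing the test row therefore requires a satisfying assignment. The payoffs do contain one, but only at scale $S^2$, where it stays invisible for about $S^{-4}$ rounds. A learner with exponent above $1/4$ faces a window in which it needs the assignment and cannot read it from the data.

**Theorem 3.4.** *Fix $\beta>1/4$ and $C>0$. Suppose a randomized polynomial-time learner ensures $\mathrm{WGap}(z_t)\le d^Ct^{-\beta}$ for all $t$, with probability at least $0.9$, in every $d\times d$ game and for every $d$. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

## 4 Our Algorithms and Analysis

We begin with the efficient algorithm. It maintains a polytope $\mathcal P$ of candidate points $p=(z,v)$, where $v$ is a guess for the value. Define the slacks

$$f_i(p)=\ell_i(z)-v,\qquad f_j(p)=\ell_j(z)+v.$$

They always satisfy $\sum_a z_af_a(p)=0$. They are all nonnegative when $z$ is an equilibrium and $v=\mathrm{val}(A)$.

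For a set $V$ of actions, $\mathrm{round}_\eta(p,V)$ is the profile obtained by giving weight $z_a+\eta/d$ to each $a\in V$, zero to the other actions, and normalizing each player's weights.

> **Algorithm 1: Polytope Elimination**
>
> Initialize $\mathcal P=\Delta_d\times\Delta_d\times[-1,1]$ and $\hat A=0$. All actions are *alive*.
>
> For epochs $s=1,2,\dots$, with $\eta=2^{1-s}$:
>
> 1. For each action $a$, compute $w_a=\max_{\mathcal P}z_a$. Let $\bar p$ be the average of the $2d$ maximizers. Let $\bar w_a$ be the least power of two that is at least $\max\{w_a,\eta\}$. Put $H=\{a:w_a\ge\min\{\eta,1/d\}\}$.
> 2. For each alive $a$, find $p^a\in\arg\min_{\mathcal P}\hat f_a$. Declare $a$ *dead* if $\hat f_a(p^a)>4d\eta$.
> 3. In one block, play $\mathrm{round}_\eta(\bar p,H)$ and, for each alive $a$, $\mathrm{round}_\eta(p^a,H\cup\{a\})$. Play each profile $64d^2L/\eta^4$ times.
> 4. Let $\hat A$ be this block's estimate, rounded to multiples of $\eta^2$.
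> 5. Add to $\mathcal P$ the constraints $z_a=0$ for dead $a$, and $\hat f_a\ge-2d\eta^2/\bar w_a$ for alive $a$.

**Coordination.** All our algorithms choose profiles as deterministic functions of the public history. With a common tie-breaking rule, the players need no communication or shared randomness.

**Connection to existing algorithms.** Hait et al. (2026) sample every action at a single central profile. Rounding that profile would discard actions that are poor at the center but may be needed later. Algorithm 1 instead visits, for each surviving action, the candidate at which that action looks best. This is how it meets every deadline.

### 4.1 Main Results and Analysis

The following theorems match the three lower bounds. Omitted proofs are in Appendix B. Write $L_t=\log(d\log(3t)/\delta)$, and assume $d\ge2$.

**Theorem 4.1.** *Algorithm 1 is polynomial-time. With probability at least $1-\delta$, it ensures $\mathrm{WGap}(z_t)=O\big(d^3(L_t/t)^{1/4}\big)$ for all $t$.*

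**Theorem 4.2.** *With probability at least $1-\delta$, Algorithm 2 below ensures $\mathrm{WGap}(z_t)=O\big((d^2L_t/t)^{1/3}\big)$ for all $t$.*

**Theorem 4.3.** *Every pair with $0<\beta\le\alpha$ and $2\alpha+\beta\le1$ is achievable.*

We have not optimized the power of $d$ in Theorem 4.1. The algorithms behind the other two theorems are not efficient, and the constant in Theorem 4.3 is exponential in $d$.

The proof of Theorem 4.1 rests on a dichotomy. An action in $H$ is a near-best response throughout $\mathcal P$, so it can always be played. An action outside $H$ has probability below $\eta$ throughout $\mathcal P$. An entry whose row and column both lie outside $H$ may be impossible to sample, but it affects $x^\top Ay$ by only $O(\eta^2)$.

**Elimination without convexity.** With unlimited computation, we can run a separate elimination procedure for every candidate profile and let them share samples. We use a standard design.

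**Lemma 4.4.** *For every nonempty $Y\subseteq\Delta_d$, some mixture $q$ of at most $d$ elements of $Y$ satisfies $\sum_jy_j/q_j\le2d$ for all $y\in Y$, with $0/0=0$.*

> **Algorithm 2: Profile Elimination**
>
> Initially $\mathcal Z$ contains all profiles, and $U(z)$ contains all actions for each $z$.
>
> For epochs $s=1,2,\dots$, with $\varepsilon=2^{2-s}$ and $N=256dL/\varepsilon^3$:
>
> 1. For each row $i$, apply Lemma 4.4 to $\{y:(x,y)\in\mathcal Z,\ i\in U(x,y)\}$ if this set is nonempty. For each selected candidate $(x,y)$, with mixture weight $\pi$, schedule $N\pi$ plays of $((1-\frac\varepsilon2)x+\frac\varepsilon2e_i,\;y)$. Treat columns symmetrically, and play everything in one block.
> 2. Keep $a$ in $U(z)$ only if $\hat\ell_a(z)$ is within $\varepsilon/4$ of the smallest estimated loss among that player's actions in $U(z)$.
> 3. Keep $z$ in $\mathcal Z$ only if its support lies in $U(z)$.

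*Proof of Theorem 4.2.* Work on the event of Lemma 2.1. We claim that at the start of each epoch, $\mathcal Z$ contains every equilibrium. We also claim that, for $z\in\mathcal Z$, the set $U(z)$ contains the support of $z$ and all best responses to $z$, and that its members have regret at most $\varepsilon$ at $z$. This holds initially.

Suppose it holds in some epoch. By (1), each played profile has $\mathrm{WGap}\le3\varepsilon$. If $i\in U(z)$ and $q$ is the design for row $i$, then $n_{ij}\ge N\varepsilon q_j/2$. By Cauchy–Schwarz,

$$|\hat\ell_i(z)-\ell_i(z)|\le\sqrt{\frac{2L}{N\varepsilon}}\sum_j\frac{y_j}{\sqrt{q_j}}\le\sqrt{\frac{4dL}{N\varepsilon}}\le\frac\varepsilon8.$$

The same holds for columns. Step 2 therefore keeps all best responses, and keeps only actions of regret at most $\varepsilon/2$. Equilibria survive Step 3, which proves the claim.

Epoch $s$ lasts at least $N$ and at most $2d(N+d)=O(d^2L/\varepsilon^3)$ rounds. A round $t$ in this epoch thus has $s=O(\log 3t)$ and $t=O(d^2L_t/\varepsilon^3)$, which gives the theorem. ∎

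**Generalization to two rates.** Suppose we want a duality gap $g$ much smaller than the well-supported gap $\varepsilon$. Probing a single action with weight $\varepsilon$ is now too costly. We probe instead with a profile that is nearly an equilibrium of the subgame on $U(z)$.

Call a profile $\xi$ with support $U$ *$\kappa$-central* if

$$\ell_i(\xi)+\ell_j(\xi)\ge\kappa\Big(\frac1{\xi_i}+\frac1{\xi_j}-4d\Big)\quad\text{for all rows }i\in U\text{ and columns }j\in U.\tag{2}$$

The uniform profile on $U$ is $1$-central. The next lemma is a one-step version of the multiplicative stability argument of Hait et al. (2026).

**Lemma 4.5.** *Let $\xi$ be $\kappa$-central with support $U$. Suppose $|\hat A_{ij}-A_{ij}|\le\kappa/(24d^{3/2}\sqrt{\xi_i\xi_j})$ for $i,j\in U$. Then the saddle point, over profiles supported on $U$, of*

$$x^\top\hat Ay-\kappa\sum_{i\in U}\log x_i+\kappa\sum_{j\in U}\log y_j$$

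*is $\kappa/2$-central.*

Mixing in a $(g/\varepsilon)$-central profile with weight $\varepsilon$ costs $O(dg)$ in duality gap. It samples action $a$ at rate $\varepsilon\xi_a$, and gives that action a margin of order $g/\xi_a$ against estimation error. About $1/(\varepsilon g^2)$ rounds bring the error below this margin, which is the relation $2\alpha+\beta=1$.

## A Omitted Proofs for the Lower Bounds

In this appendix, entries lie in $[-2,2]$ and observations in $\{-4,4\}$. Dividing by four restores the normalization of Section 2 and changes only constants.

### A.1 Common Tools

*Proof of Lemma 3.1.* Let $E$ be the event that $x_{t,\star}=0$ for all $t>T$. In $A^+$, the test row always has regret at least $\vartheta$, so $\Pr_{A^+}(E)\ge0.9$.

A strategy $x$ that avoids $\star$ has the same payoffs in both games. Hence $\max_j(x^\top A^-)_j\ge\mathrm{val}(A^+)$, and any profile using $x$ has duality gap at least $\mathrm{val}(A^+)-\mathrm{val}(A^-)>0$ in $A^-$. Since $\varepsilon_t\to0$, we get $\Pr_{A^-}(E)\le0.1$.

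Given the seed and the first $T$ observations, the two runs can be coupled until $\star$ next enters the support. So $E$ has the same conditional probability in both games. This conditional probability is a $[0,1]$-valued function whose two expectations differ by at least $0.8$. ∎

**Lemma A.1 (Change of measure).** *Let $\tau\le T$ be a number of rounds such that $\{\tau\ge t\}$ is determined by the seed and the first $t-1$ observations. Thus we may stop on seeing $z_t$, before it is played. Put*

$$\mathcal I=\mathbb E_A\sum_{t\le\tau}(A_{i_tj_t}-A'_{i_tj_t})^2.$$

*The laws of the stopped run under $A$ and $A'$ are within total variation $\sqrt{\mathcal I}/4$. Moreover, $\mathrm{TV}_T(A,A')\le\Pr_A(\tau<T)+\sqrt{\mathcal I}/4$.*

*Proof.* Observations with means $\mu,\mu'\in[-2,2]$ have KL divergence at most $(\mu-\mu')^2/(16-\mu'^2)\le(\mu-\mu')^2/12$. The chain rule and Pinsker's inequality give the first claim. For the second, use $\Pr_A(E)\le\Pr_A(\tau<T)+\Pr_A(E,\tau=T)$ and apply the first claim to the last event. ∎

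**Packing games.** All our instances have the form $A_{ij}=c_i+b_j-K_{ij}$, with $c_i,b_j\in[0,1]$ and $K_{ij}\in[0,2]$. Each also has a *null* row and a *null* column, on which $c$, $b$ and $K$ vanish. We duplicate these as needed to make the matrix square. Define

$$R_i=c_i-(Ky)_i,\qquad P_j=b_j-(K^\top x)_j.$$

These are the loss of row $i$ and the reward of column $j$, relative to the null actions. We specify a game by listing $b$ and the functions $R_i$.

A *certificate* is a pair of nonnegative vectors $x^*,y^*$ on the non-null actions, each of total mass at most $1/2$, with

$$K^\top x^*\ge b,\qquad Ky^*\le c,\qquad c^\top x^*=b^\top y^*.$$

**Lemma A.2.** *In a packing game with a certificate, $\mathrm{val}(A)=b^\top y^*$, and the following hold.*

*(a) If $\mathrm{DGap}(z)\le g$, then $R_i\ge-2g$ and $P_j\le2g$ for all $i,j$, and $c^\top x\le\mathrm{val}(A)+g$.*

*(b) If $\mathrm{WGap}(z)\le\varepsilon$ and $y_j>0$, then $P_j\ge-\varepsilon$.*

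*(c) Suppose row $\star$ is the average of $M$ rows plus a nonnegative constant. If $\mathrm{WGap}(z)\le\varepsilon$ and $x_\star>0$, then each of those rows has $R_i\le M\varepsilon$.*

*Proof.* The null actions give $P_{\max}\ge0\ge R_{\min}$. Also,

$$\max_j(x^\top A)_j=c^\top x+P_{\max},\qquad \min_i(Ay)_i=b^\top y+R_{\min}.$$

Completing $x^*$ and $y^*$ with the null actions makes both quantities equal to $b^\top y^*$, so this is the value. The first identity also gives $c^\top x\le\mathrm{val}(A)+g$. Next,

$$c^\top x\ge(b-P)^\top y^*\ge\mathrm{val}(A)-\tfrac12P_{\max},\qquad b^\top y\le(c-R)^\top x^*\le\mathrm{val}(A)-\tfrac12R_{\min}.$$

Hence $\mathrm{DGap}(z)\ge(P_{\max}-R_{\min})/2$, proving (a). Part (b) follows by comparison with the null column. In (c), the $M$ nonnegative numbers $R_i-R_{\min}$ have average at most $R_\star-R_{\min}\le\varepsilon$. Each is therefore at most $M\varepsilon$, and $R_{\min}\le0$. ∎

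### A.2 Proof of Theorem 3.2

Let $n=d-2$ and $\vartheta=2\varepsilon_T$. We may assume $\vartheta\le1/4$. The base game $A^0$ has non-null columns $[n]$ and $b=0$. It has one *cap row* and $n$ test rows:

$$R_{\rm cap}=\tfrac12-\sum_{j\in[n]}y_j,\qquad R_i=R_{\rm cap}+\vartheta\quad(i\in[n]).$$

Its value is zero, with the zero certificate. For small $\lambda>0$, define two modifications.

- $A^j$ sets $b_j=\lambda$. The certificate $x^*_{\rm cap}=\lambda$, $y_j^*=1/2$ gives value $\lambda/2$.
- $A^{ij}$ additionally sets $K_{ij}=1+4\vartheta$. The certificate $x_i^*=\lambda/(1+4\vartheta)$, $y_j^*=(1/2+\vartheta)/(1+4\vartheta)$ gives a value below $\lambda/2$.

Lemma 3.1 yields $\mathrm{TV}_T(A^j,A^{ij})\ge0.8$. Let $\lambda\to0$. The distance is continuous in the matrices by Lemma A.1. Thus $\mathrm{TV}_T(A^0,B^{ij})\ge0.8$ for all $i,j\in[n]$, where $B^{ij}$ is $A^0$ with entry $(i,j)$ lowered by $4\vartheta$.

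Run the learner in $A^0$. Stop after $T$ rounds, or just before the first profile with $\mathrm{WGap}(z_t)>\varepsilon_t$. An early stop has probability at most $0.1$. Before the stop, Lemma A.2(a) bounds the total probability of the test rows by $2c^\top x_t\le4\varepsilon_t$. Some entry $(i,j)\in[n]^2$ therefore has expected count at most $4n^{-2}\sum_{t\le T}\varepsilon_t$. For this entry, Lemma A.1 gives

$$0.8\le0.1+\vartheta\sqrt{4n^{-2}\textstyle\sum_{t\le T}\varepsilon_t}.$$

Substituting $\vartheta=2\varepsilon_T$ and $n\ge d/3$ completes the proof. ∎

### A.3 Proof of Theorem 3.3

Suppose the pair is achievable. By decreasing both exponents, we may remove the logarithms and assume $0<\beta\le\alpha<1/2$, still with $2\alpha+\beta>1$. Fix integers

$$n>\frac1{2\alpha+\beta-1},\qquad m\ge\max\{3,\,n/\beta\}.$$

Take a learner for $d=2m+2$ and $\delta=1/(10(m+1))$. It keeps the duality gap below $g_t=Ct^{-\alpha}$ and the well-supported gap below $\varepsilon_t=Ct^{-\beta}$. All these quantities stay fixed as an integer $h$ tends to infinity.

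Put $t_k=h^{n+k}$ for $0\le k\le m$. For $k\in[m]$, *window $k$* is the interval $(t_{k-1},t_k]$. Define

$$q=\frac1{2m},\qquad \rho_k=2m\varepsilon_{t_{k-1}},\qquad \sigma_k=\frac{6g_{t_{k-1}}}{\rho_k}\le1,\qquad \vartheta=2\varepsilon_{t_m}.$$

For large $h$ we have $\rho_k,\vartheta\le q$. Choose $0<\lambda\le\min\{g_{t_m},\,q\min_k\sigma_k\}$.

**The games.** There are $m$ non-null columns, each with $b_k=\lambda$. The games $A^\pm$ have rows

$$R_{{\rm cap},k}=q-y_k,\qquad R_{{\rm gate},k}=\sigma_k(q-y_k),\qquad R_\star=\frac1m\sum_kR_{{\rm cap},k}\pm\vartheta.$$

A certificate for $A^+$ puts $\lambda$ on each cap and $q$ on each column. A certificate for $A^-$ puts $m\lambda$ on $\star$ and $q-\vartheta$ on each column. The values are $\lambda/2$ and $\lambda/2-m\lambda\vartheta$. Lemma 3.1 gives

$$\mathrm{TV}_{t_m}(A^+,A^-)\ge0.8.\tag{3}$$

Let $A^k$ be $A^+$ with its $k$-th gate replaced by $\sigma_k(q-\rho_k-y_k)$. It has a certificate too: in that of $A^+$, lower $y_k^*$ to $q-\rho_k$, and replace the weight on cap $k$ by weight $\lambda/\sigma_k$ on gate $k$.

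**Each gate blocks its window.** Stop after $t_k$ rounds, or just before the first profile that violates either tolerance as measured in $A^+$. Let $E_k$ be the event that the stopped run plays a profile with $x_\star>0$ in window $k$.

By Lemma A.2(c), such a profile has $q-y_k\le\rho_k/2$. In $A^k$ it therefore has

$$R_{{\rm gate},k}\le-\sigma_k\rho_k/2=-3g_{t_{k-1}}.$$

By Lemma A.2(a), it violates the duality gap tolerance in $A^k$. Thus $\Pr_{A^k}(E_k)\le\delta$.

Before the stop, Lemma A.2(a) in $A^+$ gives $\sigma_kq\,x_{t,({\rm gate},k)}\le\lambda/2+g_t\le2g_t$. The games $A^+$ and $A^k$ differ only in this row, by $\sigma_k\rho_k$. In Lemma A.1 we therefore have

$$\mathcal I\le(\sigma_k\rho_k)^2\sum_{t\le t_k}\frac{2g_t}{\sigma_kq}=O\big(t_k^{1-\alpha}t_{k-1}^{-\alpha-\beta}\big)=O\big(h^{1-(2\alpha+\beta-1)n}\big)=o(1).$$

Hence $\Pr_{A^+}(E_k)\le\delta+o(1)$.

**The deadline is missed.** A union bound shows that in $A^+$, the test row enters the support during $(t_0,t_m]$ with probability at most $(m+1)\delta+o(1)$. Apply Lemma A.1 to $A^+$ and $A^-$, stopping just before this happens. Only the first $t_0$ rounds contribute, so

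$$\mathcal I\le4t_0\vartheta^2=O(h^{n-2\beta(n+m)})=o(1).$$

Thus $\mathrm{TV}_{t_m}(A^+,A^-)\le0.1+o(1)$, contradicting (3). ∎

### A.4 Proof of Theorem 3.4

We construct polynomial-size circuits that find satisfying assignments of 3-CNF formulas. By padding, it suffices to treat formulas with $n$ variables and $n$ clauses. Increase $C$ to an integer that absorbs the rescaling by four, and write $\varepsilon_t=d^Ct^{-\beta}$.

Fix an integer $m\ge4/(4\beta-1)$. Set $M=mn$, $d=4M+1$, $h=100d^C$, and

$$t_k=h^{4(m+k)},\qquad S_k=h^{-(m+k+1)},\qquad \vartheta=S_m,\qquad \lambda=S_m/h.$$

Since $m$ is constant, $t_m$ is polynomial in $n$. For $k\in[m]$ and $t>t_{k-1}$,

$$\varepsilon_t\le h^{1-4\beta(m+k-1)}\le h^{1-(m+k-1)-4}=S_k/h.\tag{4}$$

**The games.** Take satisfiable formulas $\phi_1,\dots,\phi_m$ on disjoint variables, with satisfying assignments $\pi_1,\dots,\pi_m$. There is a column for each variable $u$, with $b_u=1/(4M)$. There is also a column $(D,l)$ for each occurrence of a literal $l$ in a clause $D$, with $b_{D,l}=\lambda$.

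There is a row for each literal and each clause, and a test row. For a literal $l$ and a clause $D$ of $\phi_k$, put

$$\begin{aligned}
R_l&=nS_k^2\,\mathbf 1\{\pi_k\text{ falsifies }l\}-y_{\mathrm{var}(l)}-S_k\sum_{D'\ni\bar l}y_{D',\bar l},\\
R_D&=S_k-\sum_{l\in D}y_{D,l},\\
R_\star&=\frac1M\sum_DR_D\pm\vartheta.
\end{aligned}$$

The last sum runs over the clauses of all formulas. This defines $A^\pm$. The column rewards are

$$P_u=\frac1{4M}-x_u-x_{\bar u},\qquad P_{D,l}=\lambda-S_kx_{\bar l}-x_D-\frac{x_\star}M.$$

Choose a true literal $l(D)$ in each clause. For $A^+$, let $x^*$ put $1/(4M)$ on each true literal and $\lambda$ on each clause, and let $y^*_{D,l(D)}=S_k$. Both masses are at most $1/2$, and all $P_j\le0$. True literals and clauses have $R=0$. False literals have $R\ge nS_k^2-S_k\cdot nS_k=0$, and $R_\star=\vartheta$. Both objectives equal $\lambda n\sum_kS_k$, so this is a certificate.

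For $A^-$, replace the weights on the clause rows by $x_\star^*=M\lambda$, and put $y^*_{D,l(D)}=S_k-\vartheta$. Now $R_D=\vartheta$ and $R_\star=0$, and the other conditions still hold. Both objectives equal $\lambda n\sum_k(S_k-\vartheta)$. Hence $\mathrm{val}(A^-)<\mathrm{val}(A^+)$.

**The test row must be used after round $t_0$.** By (4) and Lemma 3.1, $\mathrm{TV}_{t_m}(A^+,A^-)\ge0.8$. Apply Lemma A.1, stopping just before the first round after $t_0$ with $x_\star>0$. Here $\mathcal I\le4t_0\vartheta^2=4h^{-2}$. So in $A^+$, the test row enters the support during $(t_0,t_m]$ with probability at least $0.7$. With probability at least $0.6$, this happens and the learner's guarantee holds as well.

**Using the test row reveals an assignment.** Suppose that $t\in(t_{k-1},t_k]$, $x_{t,\star}>0$, and $\mathrm{WGap}(z_t)\le\varepsilon_t$ in $A^+$. Call a literal $l$ of $\phi_k$ *selected* if $y_{t,(D,l)}>0$ for some clause $D$.

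Lemma A.2(c) and (4) give $R_D\le M\varepsilon_t<S_k$. Every clause of $\phi_k$ therefore contains a selected literal. For a selected literal $l$, Lemma A.2(b) gives

$$x_{t,\bar l}\le(\lambda+\varepsilon_t)/S_k\le2/h.$$

If both literals of a variable $u$ were selected, we would have $P_u\ge1/(4M)-4/h\ge96/h$. But Lemma A.2(a) gives $P_u\le4\varepsilon_t\le4/h$. So the selected literals are consistent, and setting them to true satisfies $\phi_k$.

Let $F_k$ be the event that, in some round $t\le t_k$, the selected literals of $\phi_k$ are consistent and meet every clause. We have shown that

$$\sum_{k=1}^m\Pr_{A^+}(F_k)\ge0.6.$$

**Simulation without the assignment.** Let $\tilde A^k$ be $A^+$ with the constant terms of the literal rows of $\phi_k$ set to zero. This matrix does not depend on $\pi_k$. Its entries differ from those of $A^+$ by at most $nS_k^2$, so

$$\mathrm{TV}_{t_k}(A^+,\tilde A^k)\le\tfrac14\sqrt{t_k}\,nS_k^2=\frac n{4h^2}\le\frac{0.01}m.$$

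The first $t_k$ rounds in $\tilde A^k$ can be simulated in polynomial time, within a further total variation error of $0.01/m$. The $k$-th simulation needs all the formulas and every assignment except $\pi_k$. On $F_k$, it outputs a satisfying assignment of $\phi_k$. For every choice of satisfiable formulas and satisfying assignments, the success probabilities of the $m$ simulations sum to at least $1/2$.

**From the simulations to circuits.** Fix one satisfying assignment for each satisfiable formula. Let $\mathcal F$ be any nonempty set of satisfiable formulas. Draw $\phi_1,\dots,\phi_m$ independently and uniformly from $\mathcal F$, renaming variables to make them disjoint. For some $k$, the $k$-th simulation succeeds with probability at least $1/(2m)$.

By averaging, we can fix the other formulas, their assignments, and all random bits without lowering this probability. The result is a circuit that solves a $1/(2m)$ fraction of $\mathcal F$. Its size is bounded by a polynomial in $n$ that does not depend on $\mathcal F$.

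Repeat with $\mathcal F$ equal to the set of satisfiable formulas not yet solved. There are $2^{O(n\log n)}$ formulas, so $O(mn\log n)$ circuits solve all the satisfiable ones. Running these circuits and checking their outputs decides 3-SAT. ∎

## B Omitted Proofs for the Upper Bounds

### B.1 Auxiliary Lemmas

*Proof of Lemma 2.1.* Freedman's (1975) inequality states that a martingale with increments bounded by $2$ and total conditional variance at most $V$ exceeds $u$ in absolute value with probability at most $2\exp(-u^2/(2V+4u/3))$.

Condition on the history before block $k$, and fix $(i,j)$. If $n_{ij}<L/9$, the claim is trivial because the error is at most $2$. Otherwise, apply the inequality to the increments $r_t\mathbf 1\{(i_t,j_t)=(i,j)\}-x_{t,i}y_{t,j}A_{ij}$, with $V=n_{ij}$ and $u=\sqrt{Ln_{ij}}\le3n_{ij}$. The failure probability is at most $2e^{-L/6}\le\delta/(2d^2k^2)$. Clipping cannot increase the error. A union bound over entries and blocks finishes the proof. ∎

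*Proof of Lemma 4.4.* Discard coordinates that vanish throughout $Y$. Let $q^*$ maximize $\sum_j\log q_j$ over the closed convex hull of $Y$. First-order optimality gives $\sum_jy_j/q_j^*\le d$ for all $y\in Y$. Choose $q\ge q^*/2$ in the convex hull, and apply Carathéodory's theorem. ∎

*Proof of Lemma 4.5.* Let $\xi'$ be the saddle point. Put $\rho=\kappa/(24d^{3/2})$ and $Q=\sum_{a\in U}\xi'_a/\xi_a$. The first-order conditions give

$$\hat\ell_i(\xi')+\hat\ell_j(\xi')=\kappa\big(1/\xi'_i+1/\xi'_j-|U|\big).\tag{5}$$

Average (5) over $(i,j)\sim\xi$. Since $\langle\xi,\hat\ell(\xi')\rangle=-\langle\xi',\hat\ell(\xi)\rangle$, we get $\langle\xi',\hat\ell(\xi)\rangle\le2d\kappa$. Averaging (2) over $\xi'$ gives $\langle\xi',\ell(\xi)\rangle\ge\kappa(Q-4d)$. Also, $|\hat\ell_a(\xi)-\ell_a(\xi)|\le\rho\sqrt{d/\xi_a}\le\rho\sqrt d/\xi_a$. Therefore

$$\kappa(Q-6d)\le\rho\sqrt d\,Q\le\kappa Q/2.$$

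So $Q\le12d$, and $\xi\ge\xi'/(12d)$. It follows that

$$|\hat\ell_a(\xi')-\ell_a(\xi')|\le12d^{3/2}\rho/\sqrt{\xi'_a}\le\kappa/(2\xi'_a).$$

Substituting into (5) and using $|U|\le2d$ gives (2) for $\xi'$ with parameter $\kappa/2$. ∎

The remaining proofs take place on the event of Lemma 2.1.

### B.2 Proof of Theorem 4.1

We show that the following hold at the start of each epoch.

1. $\mathcal P$ contains $(z^*,\mathrm{val}(A))$ for every equilibrium $z^*$.
2. For every action, $f_a\ge-8d\eta$ and $z_af_a\ge-16d\eta^2$ on $\mathcal P$.
3. Dead actions have $z_a=0$ and $f_a>0$ on $\mathcal P$. Alive actions have $|\hat f_a-f_a|\le4d\eta$ on $\mathcal P$.

They are immediate for $\eta=1$. Assume them for the current epoch.

**The played profiles are well-supported.** Since $\sum_az_af_a=0$, property 2 implies $z_af_a\le32d^2\eta^2$ on $\mathcal P$. We claim that

$$f_a(p)\le136d^2\eta\qquad\text{for all }a\in H,\ p\in\mathcal P.$$

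This is trivial if $\eta>1/d$, because $f_a\le2$. Otherwise, let $p'$ maximize $z_a$. The midpoint of $p$ and $p'$ has $z_a\ge\eta/2$, so its slack is at most $64d^2\eta$. Since $f_a$ is linear and $f_a(p')\ge-8d\eta$, the claim follows.

An action that survives Step 2 has $f_a(p^a)\le8d\eta$ by property 3. Property 2 also gives $\mathrm{Reg}_a\le f_a+8d\eta$ on $\mathcal P$. So before rounding, every action that is to be played has regret at most $144d^2\eta$.

The set $H$ contains an action of each player, so rounding is well defined. Before normalization, it changes each coordinate by at most $\eta$. After normalization, each strategy has moved by at most $2d\eta$ in $\ell_1$. By (1), every played profile has

$$\mathrm{WGap}\le148d^2\eta.\tag{6}$$

**The estimates are accurate.** We claim that, for all $i,j$ alive after Step 2,

$$|\hat A_{ij}-A_{ij}|\le\frac{2\eta^2}{\bar w_i\bar w_j}.\tag{7}$$

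The normalizing constants in the rounding are at most $2$. Moreover, $\bar w_a\le1$ always, and $\bar w_a=\eta$ outside $H$. There are three cases.

- If $i,j\in H$, the profile built from $\bar p$ gives each $a\in H$ probability at least $\frac12(\frac{w_a}{2d}+\frac\eta d)\ge\frac{\bar w_a}{8d}$. The sampling error is at most $\eta^2/\sqrt{\bar w_i\bar w_j}$.
- If exactly one of them lies outside $H$, the profile played for that action gives both probability at least $\eta/(2d)$. The sampling error is at most $\eta\le\eta^2/(\bar w_i\bar w_j)$.
- If neither lies in $H$, the right side of (7) equals $2$, and there is nothing to prove.

In the first two cases, Step 4 adds an error of at most $\eta^2$. This proves (7).

**The properties are preserved.** A newly dead action has $f_a>0$ on $\mathcal P$ by property 3, so it has probability zero in every equilibrium. On the part of $\mathcal P$ where all dead coordinates vanish, (7) and $z\le\bar w$ give

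$$|\hat f_a-f_a|\le2d\eta^2/\bar w_a\le2d\eta\qquad\text{for every alive }a.$$

Equilibria therefore satisfy the new constraints. On the new polytope, alive actions have $f_a\ge-4d\eta^2/\bar w_a$. This implies $f_a\ge-4d\eta$ and $z_af_a\ge-4d\eta^2$. Dead actions satisfy both bounds trivially. We have obtained properties 1–3 for $\eta/2$.

**Rate and running time.** An epoch lasts between $\eta^{-4}$ and $O(d^3L/\eta^4)$ rounds. A round $t$ in epoch $s$ thus has $s=O(\log3t)$ and $\eta=O((d^3L_t/t)^{1/4})$. Together with (6), this gives the stated rate. Each epoch solves $O(d)$ linear programs with $O(d\log3t)$ constraints. Their coefficients have $O(\log(dt))$ bits, because $\hat A$ and $\bar w$ are rounded. ∎

### B.3 Proof of Theorem 4.3

Let $\nu=\beta/\alpha\in(0,1]$. In epoch $s$, put $g=2^{-s}$ and $\varepsilon=2^{-1-\nu(s-1)}$. Primes denote the values in the next epoch. Then $g\le\varepsilon\le1/2$, $g'=g/2$, and $\varepsilon/2\le\varepsilon'\le\varepsilon$.

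We maintain a candidate set $\mathcal Z$ containing every equilibrium. Each $z\in\mathcal Z$ carries an action set $U(z)$ and a profile $\tilde z$, with the following properties.

1. $U(z)$ contains the support of $z$, and
$$\{a:\mathrm{Reg}_a(z)\le8\varepsilon\}\subseteq U(z)\subseteq\{a:\mathrm{Reg}_a(z)\le16\varepsilon\}.$$
2. $\tilde z\ge(1-\varepsilon)z$ and $\mathrm{DGap}(\tilde z)\le8dg$. Every action in the support of $\tilde z$ has regret at most $32\varepsilon$ at $z$.

Initially $\mathcal Z$ contains all profiles, $U(z)$ contains all actions, and $\tilde z=z$. Both properties hold.

**One epoch.** Partition the candidates into at most $4^d$ classes according to their set $U(z)$ at the start of the epoch. For each class, with action set $U$, do the following.

*Centering.* Fix a candidate $z$ in the class. Start with $\kappa=1$ and $\xi$ uniform on $U$. While $\kappa>g/\varepsilon$, play

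$$(1-g/\kappa)\,\tilde z+(g/\kappa)\,\xi$$

for a block of $576d^3L/g^2$ rounds. Then replace $\xi$ by the saddle point in Lemma 4.5, and halve $\kappa$. The block has $n_{ij}\ge576d^3L\xi_i\xi_j/\kappa^2$, so that lemma applies. After at most $s$ blocks, $\xi$ is $\kappa$-central with $g/2<\varepsilon\kappa\le g$.

*Testing.* For each action $a$, choose a candidate $z^a$ in the class whose $a$-th coordinate is at least half of its supremum over the class. In one block, play each profile $(1-\varepsilon)\tilde z^a+\varepsilon\xi$ for $N=512d^2L/(\varepsilon g^2)$ rounds.

*Updating.* Put $\omega_a=g/(8\sqrt{d\xi_a})$ for $a\in U$. For each $z$ in the class, let $U'(z)$ consist of the actions in $U$ whose estimated loss is within $12\varepsilon'$ of the smallest one among that player's actions in $U$. Keep $z$ if its support lies in $U'(z)$ and

$$\hat\ell_i(z)+\hat\ell_j(z)\ge-\omega_i-\omega_j\qquad\text{for all }i,j\in U.$$

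For a surviving $z$, set $\tilde z'=(1-\varepsilon')z+\varepsilon'\xi$.

**The played profiles meet both tolerances.** Each has the form $(1-w)\tilde z+w\xi$, with $w\le\varepsilon$ and $w\kappa\le g$. It differs from $z$ by a mixing weight of at most $2\varepsilon$, so its regrets differ by at most $8\varepsilon$. Its well-supported gap is therefore at most $40\varepsilon$, and all best responses to it lie in $U$.

We may thus compute its duality gap using only $i,j\in U$. By linearity, property 2 and (2), that gap is at most $8dg+4dw\kappa\le12dg$.

**The properties are preserved.** For any candidate $z=(x,y)$ in the class and any row $i\in U$, the testing block has $n_{ij}\ge N\varepsilon\xi_iy_j/8$. A symmetric bound holds for columns. Hence

$$|\hat\ell_a(z)-\ell_a(z)|\le\sqrt{\frac{8dL}{N\varepsilon\xi_a}}\le\omega_a\qquad(a\in U).$$

The left side of (2) is at most $2$. So $1/\xi_a\le2/\kappa+4d\le8d\varepsilon/g$, and $\omega_a\le\sqrt{\varepsilon g/8}\le\varepsilon'$. Regrets on $U$ are thus estimated within $2\varepsilon'$. This proves property 1 for the next epoch. Every equilibrium survives, since its support has regret zero and it satisfies $\ell_i+\ell_j\ge0$.

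Next, $2\omega_a\le g/(4\xi_a)\le\varepsilon'\kappa/\xi_a$. For a surviving $z$ and $i,j\in U$, we get

$$\ell_i(\tilde z')+\ell_j(\tilde z')\ge-2\omega_i-2\omega_j+\varepsilon'\kappa\Big(\frac1{\xi_i}+\frac1{\xi_j}-4d\Big)\ge-4dg.$$

All best responses to $\tilde z'$ lie in $U$ by (1), so $\mathrm{DGap}(\tilde z')\le4dg=8dg'$. The support of $\tilde z'$ also lies in $U$, where regrets at $z$ are at most $16\varepsilon\le32\varepsilon'$. This proves property 2.

**Rate.** Epoch $s$ lasts at least $4^s$ and at most $O(4^dd^3L\,s\,2^{(2+\nu)s})$ rounds, where $L=O(d+\log(s/\delta))$. A round $t$ in this epoch therefore has

$$g=\tilde O\big(t^{-1/(2+\nu)}\big),\qquad \varepsilon=\tilde O\big(t^{-\nu/(2+\nu)}\big),$$

with constants depending on $d$ and $\delta$. The condition $2\alpha+\beta\le1$ says that $\alpha\le1/(2+\nu)$, and hence $\beta\le\nu/(2+\nu)$. ∎
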